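# Optimal Rate Exponents for Volatility, Illiquidity and Their Occupation Densities When the Noise Has a Stochastic Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately price volatility, noise volatility, their ratio, and the occupation densities of these three processes can be recovered from $n$ equidistant noisy prices, as a function of the noise distribution. The volatilities are continuous Itô processes, nondegenerate where densities are concerned, and the price has finitely many jumps. The standardized noise is geometrically mixing and has exponential tails. Its law is regular except at finitely many atoms, poles, jumps or power-type zeros. Because the noise has a stochastic scale, the rates are governed by the *second* strongest of these singularities. A lone singularity, however strong, gives no improvement over the Gaussian exponents unless it lies at the mean. With two atoms, as in Roll's model, integrated variance is estimable at rate $n^{-1/2+o(1)}$. One data-driven procedure, which does not know the noise law, attains all the rates up to a factor $n^{o(1)}$. The matching lower bounds use independent noise and hold even when the model is known.

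**Keywords:** high-frequency data; microstructure noise; stochastic liquidity; occupation density; adaptive estimation.

**JEL:** C14, C22, C58.

## 1 Introduction

Transaction prices carry information about both risk and liquidity. In the model of Jacod, Li, and Zheng (2017, 2019), an observed price is the sum of an efficient price $X$, with volatility $\sigma$, and an error $\gamma\chi$, where $\chi$ is a standardized shock and $\gamma$ is a stochastic scale. Zhang, Li, and Bollerslev (2022), henceforth ZLB, read $\gamma$ as illiquidity and $\varphi=\gamma/\sigma$ as informational asymmetry. They estimate the paths and occupation densities of $\sigma$, $\gamma$ and $\varphi$. Optimizing their bounds gives $n^{-1/8}$ for spot volatility, $n^{-3/20}$ for the noise volatility, and about $n^{-11/800}$ for occupation densities with Brownian regularity. They leave the optimal rate for the densities open.

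The accepted benchmarks, $n^{-1/4}$ for integrated and $n^{-1/8}$ for spot volatility, come from Gaussian noise (Gloter and Jacod (2001); Bibinger, Hautsch, Malec, and Reiss (2019)). The economic interpretation of $\gamma$, however, comes from Roll (1984), where $\chi=\pm1$. We therefore ask what is attainable for each given noise law, and whether it can be attained without knowing that law.

Give every point $c$ an order $\alpha(c)\in[0,2]$. The order is 0 at an atom of the noise law, 1 at a jump of its density, and 2 at a regular point. Let $\alpha_\gamma$ be the second smallest order, counted with multiplicity, and let $\alpha_\sigma=\alpha_\gamma\wedge\alpha(0)$. Under the assumptions summarized in the abstract and stated in Section 2, the optimal rates are as follows, up to a factor $n^{o(1)}$.

| Target | Optimal rate |
|---|---|
| path of $X$; integrated variance | $n^{-1/(2+\alpha_\sigma)}$ |
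| path of $\gamma$ | $n^{-1/(2+\alpha_\gamma)}$ |
| paths of $\sigma$ and $\varphi$ | $n^{-1/(4+2\alpha_\sigma)}$ |
| occupation density of $\gamma$ | $n^{-1/(4+2\alpha_\gamma)}$ |
| occupation densities of $\sigma$ and $\varphi$ | $n^{-1/(8+4\alpha_\sigma)}$ |

The second singularity matters because a singularity at $c$ lets one track $X+c\gamma$, and two such combinations are needed to separate $X$ from $\gamma$.

The closest earlier result is that of Bibinger, Jirak, and Reiß (2016), who obtain the optimal rate $n^{-1/3}$ for integrated variance under one-sided noise with a fixed law. That model is developed further by Bibinger (2024) and Bibinger, Grüber, and Jirak (2026). Centered exponential noise with a constant scale is, up to a shift, a case of their model. Our lower bound shows that its rate falls back to $n^{-1/4}$ once the scale is stochastic, whereas uniform noise keeps the exponent $1/3$. Li, Xie, and Zheng (2016) reach $n^{-1/2}$ when the noise is a parametric function of observed trading information. We use prices alone.

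Volatility occupation measures are estimated by Li, Todorov, and Tauchen (2013) without noise and by Christensen, Thyrsgaard, and Veliyev (2019) with noise. For the local time of a directly observed diffusion, see Jacod (1998) and Ivanovs and Podolskij (2020).

Several of our ingredients are borrowed. The classification of singularities follows Ibragimov and Has'minskii (1981). Interval counts on a square-root scale are used for adaptive location estimation by Compton and Valiant (2025). Removing noise by comparing two lags goes back to Zhou (1996), and truncating jumps to Mancini (2001). Our selection rule is that of Lepski (1991), which Jirak, Meister, and Reiß (2014) apply to one-sided errors. The step that joins them is an affine-equivariant alignment of blocks of prices. Its error has an unknown, nonlinear distribution, but equivariance makes that distribution nearly constant over adjacent blocks, so its effect can be differenced out.

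Section 2 gives the setting. Section 3 presents the estimators and the theorems. Section 4 applies them to standard noise models, and Section 5 concludes. The proofs are in Section 6.

## 2 Theoretical setup and assumptions

### 2.1 Efficient and observed price processes

Let $W$ be a finite-dimensional Brownian motion on a space with filtration $(\mathcal F_t)$. We observe

$$Y_i=X_{i/n}+\gamma_{i/n}\chi_i,\quad 1\le i\le n,\qquad X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW^1_s+\sum_{0<s\le t}\Delta X_s .$$

The shocks $\chi_i$ have a common law $F$ with mean zero and variance one. Write $IV=\int_0^1\sigma_t^2dt$.

A point $c$ is *singular of order 0* if it is an atom of $F$. It is *singular of order* $\alpha\in(0,2)$ if $F$ has a density $f$ near $c$ with

$$f(c\pm x)=(a_\pm+o(1))\,x^{\alpha-1},\qquad x\downarrow0,$$

where $a_++a_->0$, and $a_+\ne a_-$ if $\alpha=1$. All other points have order 2. With $\alpha(c)$ denoting the order of $c$, set

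$$\alpha_\gamma=\min_{c\ne c'}\max\{\alpha(c),\alpha(c')\},\qquad \alpha_\sigma=\alpha_\gamma\wedge\alpha(0),\tag{2.1}$$

and put $r_\gamma=n^{-1/(2+\alpha_\gamma)}$ and $r_\sigma=n^{-1/(2+\alpha_\sigma)}$.

### 2.2 Occupation densities

Let $\theta=(\sigma^2,\gamma^2)$ and $Z=g(\theta)$, where $g$ is a $C^3$ function on $(0,\infty)^2$. The leading cases are $Z=\sigma$, $\gamma$ and $\varphi$. The occupation density $f_Z$ is defined by $\int_0^11_I(Z_t)dt=\int_If_Z(x)dx$ for all intervals $I$.

### 2.3 Regularity conditions

An *Itô process* will mean a continuous Itô semimartingale driven by $W$ with locally bounded coefficients.

**Assumption 1.** *The drift $b$ is locally bounded and $X$ has finitely many jumps. The processes $\sigma$ and $\gamma$ are strictly positive Itô processes, and their diffusion coefficients $\tilde\sigma$ and $\tilde\gamma$ are Itô processes.*

This permits arbitrary leverage among $X$, $\sigma$ and $\gamma$.

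**Assumption 2.** *The sequence $(\chi_i)$ is strictly stationary, independent of $\mathcal F_\infty$, and $\beta$-mixing at a geometric rate. Moreover, $\mathbb Ee^{u|\chi_1|}<\infty$ for some $u>0$, and the minimum in (2.1) is attained.*

The last requirement is automatic when there are finitely many singular points. The next assumption is used only for occupation densities.

**Assumption 3.** *Almost surely, the diffusion coefficient $v_t$ of $Z$ is nonzero for all $t\in[0,1]$.*

The final assumption excludes other kinds of irregularity in $F$. It is used only for the lower bounds.

**Assumption 4.** *The set $\mathcal S$ of singular points is finite. Off $\mathcal S$, the law $F$ has a density $f$ whose square root is locally absolutely continuous, and $\int\varpi^2\{(\sqrt f)'\}^2<\infty$. Here $\varpi(x)=\operatorname{dist}(x,\mathcal S)$, or $1+|x|$ if $\mathcal S$ is empty. Near each $c\in\mathcal S$ that is not an atom, $|(\sqrt f)'(x)|\le K|x-c|^{(\alpha(c)-3)/2}$.*

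## 3 Estimation and optimality

### 3.1 Spot estimators via block alignment

Put $\lambda=(\log n)^2$ and $\Lambda_n=(\log n)^{\log\log n}=n^{o(1)}$. Let $\mathcal K$ be the set of powers of two in $[\lambda^3,2\lambda^3\sqrt n]$. For $k\in\mathcal K$, set

$$L=2k/n,\qquad \varepsilon=\varepsilon_k=\sqrt L,\qquad t_j=jL,\qquad J=\lfloor1/L\rfloor-1 .$$

From block $j\in\{0,\dots,J\}$ we keep the first half, $y_j=(Y_{2kj+1},\dots,Y_{2kj+k})$, whose mean is $\bar y_j$.

For $y\in\mathbb R^k$, let $N_y(I)$ count the coordinates of $y$ in an interval $I$, and let $I^\rho=I+[-\rho,\rho]$. Define $R(y,y')$ as the infimum of all $\rho\ge0$ such that, for every interval $I$,

$$\sqrt{N_y(I)}\le\sqrt{N_{y'}(I^\rho)}+\lambda\quad\text{and}\quad\sqrt{N_{y'}(I)}\le\sqrt{N_y(I^\rho)}+\lambda .$$

We use $y_0$ as a template. With suprema over increasing affine maps $A$, applied coordinatewise and having slope $A'$, let

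$$T_x(y)=\sup_A\{A(x)-\lambda R(Ay_0,y)\},\qquad S(y)=\sup_A\{A'-\lambda R(Ay_0,y)\}.$$

Thus $T_x(y)$ locates in $y$ the point that corresponds to $x$ in the template, and $S(y)$ measures relative scale.

The template is calibrated by the two moment restrictions on $F$. With sums over $1\le j<J$, let $\hat x$ minimize $|\sum_j(T_x(y_j)-\bar y_j)|$ over $x\in n^{-1}\mathbb Z$, $|x|\le\log n$. Put $U_j=\|y_{j+1}-y_j\|_2^2/(2k)$, and let $\hat a$ be $(\sum_jU_j/\sum_jS(y_j)^2)^{1/2}$, rounded to $n^{-1}\mathbb Z$. On block $j\ge1$ we estimate $X$ and $\gamma$ by

$$\hat X_j=T_{\hat x}(y_j),\qquad\hat\gamma_j=\hat a\,S(y_j).$$

For the price volatility, let

$$Q_j=\{(\hat X_{j+2}-\hat X_j)^2-(\hat X_{j+1}-\hat X_j)^2\}/L,$$

replaced by zero if its modulus exceeds $\Lambda_n$. Form windows of $M=\lceil1/\varepsilon\rceil$ blocks. On each complete window $i\ge1$, let $\hat\theta_i$ be the average of $(Q_j,U_j)$ over $iM\le j\le(i+1)M-3$, and put $\hat Z_i=g(\hat\theta_i)$.

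All estimates are extended to step functions on $[0,1]$, using the nearest available value at the two ends. Infinite or undefined quantities are set to one. The estimator $\widehat{IV}$ is the integral of the first component of $\hat\theta$.

The block size is selected separately for each target $\vartheta$. If $\hat\vartheta^{(k)}$ is the estimate based on $k$, we take the smallest $k\in\mathcal K$ such that

$$\|\hat\vartheta^{(k)}-\hat\vartheta^{(k')}\|\le2\Lambda_n\varepsilon_{k'}^{\,\nu}\quad\text{for all }k'\in\mathcal K,\ k'\ge k.\tag{3.1}$$

Paths are measured in the $L^2[0,1]$ norm. We use $\nu=1$ for $X$, $\gamma$ and $IV$, and $\nu=1/2$ for $Z$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability tending to one,*

$$\|\hat X-X\|_2\le\Lambda_n^2r_\sigma,\qquad\|\hat\gamma-\gamma\|_2\le\Lambda_n^2r_\gamma,$$

$$\|\hat Z-Z\|_2\le\Lambda_n^2r_\sigma^{1/2},\qquad|\widehat{IV}-IV|\le\Lambda_n^2r_\sigma.$$

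*If $X$ is continuous, the $L^2$ norm may be replaced by the supremum norm, both in (3.1) and in these bounds.*

### 3.2 Occupation density estimators

Let $H$ be a Lipschitz, compactly supported kernel with integral one. For each $k$ we use the plug-in form of ZLB,

$$\hat f_Z(x)=\int_0^1\frac1\delta H\Big(\frac{\hat Z_t-x}\delta\Big)dt,\qquad\delta=\sqrt{ML}.$$

The estimator $\hat f_\gamma$ is formed in the same way from $\hat\gamma$, with $\delta=\sqrt L$. We apply (3.1) in the supremum norm, with $\nu=1/4$ for $\hat f_Z$ and $\nu=1/2$ for $\hat f_\gamma$. This selects the block length and the bandwidth together.

**Theorem 2.** *Let Assumptions 1 and 2 hold. If $Z$, respectively $\gamma$, satisfies Assumption 3, then with probability tending to one,*

$$\|\hat f_Z-f_Z\|_\infty\le\Lambda_n^2r_\sigma^{1/4},\qquad\text{respectively}\qquad\|\hat f_\gamma-f_\gamma\|_\infty\le\Lambda_n^2r_\gamma^{1/2}.$$

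The bandwidth is as small as the spot estimation error, so a term-by-term bound would not even give consistency. The proof shows that the errors cancel across successive visits to a level.

### 3.3 Lower bounds

**Theorem 3.** *Let $F$ have an exponential moment and satisfy Assumption 4. Let $\vartheta$ be one of $X,\gamma,\sigma,\varphi,IV,f_\gamma,f_\sigma,f_\varphi$, with the norm used above and with rate $\varrho_n$ given by the table in Section 1. There is a model with i.i.d. noise of law $F$ that satisfies Assumptions 1 and 2, and also Assumption 3 when $\vartheta$ is a density, with the following property. For some event $E$ with $\mathbb P(E)>0$, every sequence of estimators $\hat\vartheta_n$ and every $a_n\to0$,*

$$\mathbb P\big(\{\|\hat\vartheta_n-\vartheta\|\le a_n\varrho_n\}\cap E\big)\to0 .$$

The model does not depend on $n$, and the estimators may use full knowledge of it. Ignorance of $F$ therefore costs nothing in the exponent. For dependent noise, optimality refers to the worst case among the sequences in Assumption 2 with marginal law $F$.

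## 4 An application to standard noise models

Each law below satisfies Assumption 4 after standardization. The last five columns give the optimal exponents of $1/n$.

| Noise law | $\alpha_\sigma$ | $\alpha_\gamma$ | $X,IV$ | $\gamma$ | $\sigma,\varphi$ | $f_\gamma$ | $f_\sigma,f_\varphi$ |
|---|---|---|---|---|---|---|---|
| Gaussian | 2 | 2 | 1/4 | 1/4 | 1/8 | 1/8 | 1/16 |
| Centered exponential | 2 | 2 | 1/4 | 1/4 | 1/8 | 1/8 | 1/16 |
| Gaussian mixed with an atom off the mean | 2 | 2 | 1/4 | 1/4 | 1/8 | 1/8 | 1/16 |
| Uniform | 1 | 1 | 1/3 | 1/3 | 1/6 | 1/6 | 1/12 |
| Gaussian mixed with an atom at the mean | 0 | 2 | 1/2 | 1/4 | 1/4 | 1/8 | 1/8 |
| Roll, $\chi=\pm1$ | 0 | 0 | 1/2 | 1/2 | 1/4 | 1/4 | 1/8 |

The upper bounds in the last row need only two atoms. They hold when a positive fraction of trades occurs at each of $X-c\gamma$ and $X+c\gamma$, for some $c\ne0$, without those trades being labeled. Trades at the efficient price itself improve the exponents for risk and informational asymmetry, but by themselves they do not improve those for illiquidity.

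## 5 Conclusion

With a stochastic noise scale, two numbers attached to the noise law determine the optimal exponents for the paths and occupation densities of $\sigma$, $\gamma$ and $\varphi$. One procedure attains all of them.

Our setting is narrower than that of ZLB in several respects. It excludes random sampling, volatility jumps, infinitely many price jumps and polynomial mixing, and it requires exponential tails and Itô diffusion coefficients. Rounding to a fixed price grid is also not covered. The results concern exponents: the logarithmic tuning is conservative, and we prove no limit distribution.

## 6 Proofs

The constant $K$ may change from line to line, and $n$ is large. Let $s_t=(\sigma_t,\gamma_t,\tilde\sigma_t,\tilde\gamma_t)$. By localization we work on an event $\{\tau>1\}$, where up to the stopping time $\tau$ the following are bounded: $X$, $s$, $1/\sigma$, $1/\gamma$, all coefficients, the number of jumps, and, under Assumption 3, $1/|v|$. All martingales below are built from the stopped process $s_{t\wedge\tau}$.

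We write $a\lesssim b$ if $a\le b(\log n)^p$ for a fixed $p$. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if for a fixed $p$ and every $D$,

$$\mathbb P(\{|\xi|>b(\log n)^p\}\cap\Omega_n)=O(n^{-D}),$$

uniformly in all indices. Here $\Omega_n$ is $\{\tau>1\}$, intersected with further events where indicated. Such bounds survive a union over polynomially many indices.

By the exponential martingale inequality, the oscillation of a localized Itô process over an interval of length $u\ge1/n$ is $\prec\sqrt u$. A stochastic integral over such an interval, with integrand $\prec b$, is $\prec b\sqrt u$.

For discrete square-integrable martingales $N$, Bercu and Touati (2008, Theorem 2.1) give $\mathbb P(|N|\ge x,\ [N]+\langle N\rangle\le y)\le2e^{-x^2/(2y)}$. Hence, for an adapted square-integrable sequence $D_j$ and deterministic $b$, with $\mathbb E_j$ denoting expectation given the past,

$$\sum_j(D_j^2+\mathbb E_jD_j^2)\prec b^2\quad\Longrightarrow\quad\sum_j(D_j-\mathbb E_jD_j)\prec b.\tag{6.1}$$

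### 6.1 Proof of Theorem 1

Fix $k\in\mathcal K$ and let $z_j$ be the vector of shocks in $y_j$. These vectors are separated by gaps of length $k$, so their joint law is within $n\beta(k)=O(n^{-D})$ in total variation of the law of independent copies. We may therefore take them to be i.i.d. Let $\mathcal H_t=\mathcal F_t\vee\sigma(z_j:t_{j+1}\le t)$.

Call $z\in\mathbb R^k$ *typical* if $\|z\|_\infty\le\lambda$ and $|\sqrt{N_z(I)}-\sqrt{kF(I)}|\le\lambda/2$ for all intervals $I$. Each $z_j$ is typical with probability $1-O(n^{-D})$, for the following reasons.

The first condition follows from the exponential moment. For an i.i.d. sample of size $k'$, the relative deviation inequalities in Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1) imply

$$\mathbb P\Big(\sup_I\big|\sqrt{N(I)}-\sqrt{k'F(I)}\big|>t\Big)\le8(2k'+1)^2e^{-t^2/4}.$$

Split $z_j$ into $m=\lceil(\log n)^{3/2}\rceil$ residue classes, each within $n\beta(m)$ of an i.i.d. sample, and take $t=(\log n)^{3/4}$. The triangle inequality in $\mathbb R^m$ bounds the total deviation by $t\sqrt m\le\lambda/2$.

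The function $R$ is symmetric, and its definition gives

$$|R(y,y')-R(\tilde y,\tilde y')|\le\|y-\tilde y\|_\infty+\|y'-\tilde y'\|_\infty,\qquad R(Ay,Ay')=A'R(y,y').\tag{6.2}$$

Consequently, when they are finite, $T_x$ and $S$ are $\lambda$-Lipschitz in $\|\cdot\|_\infty$, and for $w>0$,

$$T_x(u+wy)=u+wT_x(y),\qquad S(u+wy)=wS(y).\tag{6.3}$$

Put $\kappa=\lambda/\sqrt k\le\lambda^{-1/2}$, with the convention $\kappa^{2/0}=0$.

**Lemma 1.** *Fix $c\in\mathbb R$. If $z,z'$ are typical, then $R(z',z)=0$, and for every increasing affine $A$, with $\rho=R(Az',z)$,*

$$|A(0)|+|A'-1|\le K(\rho+\kappa),\qquad|A(c)-c|\le K\big(\rho+\kappa^{2/\alpha(c)}\big).$$

*Proof.* The first assertion is immediate. For $\rho'>\rho$ and every interval $I$, typicality gives

$$\sqrt{F(I)}\le\sqrt{F((AI)^{\rho'})}+2\kappa,\qquad\sqrt{F(AI)}\le\sqrt{F(I^{\rho'/A'})}+2\kappa.\tag{6.4}$$

Apply the first inequality to the two closed half-lines with endpoint $x=F^{-1}(u)$. This yields

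$$F^{-1}(u-4\kappa)-\rho'\le A(x)\le F^{-1}(u+5\kappa)+\rho'.$$

The quantile function is nonconstant and almost everywhere differentiable. Thus $|A(x)-x|\le\rho+K\kappa$ at two fixed distinct points $x$. This proves the first bound, and also the second when $\alpha(c)=2$.

Let $\alpha=\alpha(c)<2$ and suppose the second bound fails. Then there is a sequence along which $\kappa\to0$, $d=A(c)-c\ne0$, and $\rho+\kappa^{2/\alpha}=o(|d|)$. The first bound forces $d\to0$ and $A'\to1$. Choose $\rho'>\rho$ with $\rho'=o(|d|)$.

If $c$ is an atom, take $I=\{c\}$. The interval $(AI)^{\rho'}$ approaches $c$ without containing it, so its mass tends to zero. This contradicts (6.4).

Otherwise, pass to a subsequence on which $e=\operatorname{sign}d$ is constant. Let $\mu$ have density $a_\pm|x|^{\alpha-1}$ on the two half-lines. This measure is not invariant under a unit shift, so $\mu(I_0+e)\ne\mu(I_0)$ for some bounded interval $I_0$. Take $I=c+|d|I_0$ in (6.4) and divide by $|d|^{\alpha/2}$. In the limit, $\mu(I_0)\le\mu(I_0+e)\le\mu(I_0)$, a contradiction. *Q.E.D.*

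For $\bullet\in\{\sigma,\gamma\}$, let $k_\bullet$ be the least element of $\mathcal K$ that is at least $\lambda^3nr_\bullet^2$. Then $\varepsilon_{k_\bullet}\lesssim r_\bullet$, and $\kappa^{2/\alpha_\bullet}\le\varepsilon$ for $k\ge k_\bullet$. Applying Lemma 1 at the origin and at a pair attaining (2.1), we obtain

$$|A(0)|\le K(\rho+\varepsilon)\ \text{ if }k\ge k_\sigma,\qquad|A'-1|\le K(\rho+\varepsilon)\ \text{ if }k\ge k_\gamma.\tag{6.5}$$

**Lemma 2.** *Let $z_0,z$ be typical, $1/K\le w\le K$ and $\varepsilon\le\eta\lesssim\varepsilon$. Suppose $\|y_0-X_0-\gamma_0z_0\|_\infty\le\eta$ and $\|y-u-wz\|_\infty\le\eta$. For $|x|\le\log n$, put $\xi=(x-X_0)/\gamma_0$. Then*

$$|T_x(y)-u-w\xi|\le K(\lambda\eta+\kappa|\xi|)\ \text{ if }k\ge k_\sigma,\qquad|S(y)-w/\gamma_0|\le K\lambda\eta\ \text{ if }k\ge k_\gamma.$$

*Proof.* Define $\tilde A$ by $A(X_0+\gamma_0t)=u+w\tilde A(t)$. Put $R_A=R(Ay_0,y)$ and $\rho=R(\tilde Az_0,z)$. By (6.2),

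$$|R_A-w\rho|\le(1+A')\eta.$$

When $\tilde A$ is the identity, $\rho=0$ and $R_A\le K\eta$. This bounds both suprema from below.

For general $A$, Lemma 1 gives $A'\le K(1+\rho)$, and hence $\rho\le K(R_A+\eta)$. For $k\ge k_\sigma$, Lemma 1 and (6.5) now give

$$|A(x)-u-w\xi|=w|\tilde A(0)+(\tilde A'-1)\xi|\le K(1+|\xi|)(R_A+\eta)+K\kappa|\xi|.$$

For $k\ge k_\gamma$, (6.5) gives $|A'-w/\gamma_0|\le K(R_A+\eta)$. Since $K(1+|\xi|)\le\lambda$, the penalty $\lambda R_A$ absorbs the terms in $R_A$. This bounds the suprema from above. *Q.E.D.*

**Proof of Theorem 1.** Statements about $\hat a$ and $\hat\gamma$ are for $k\ge k_\gamma$, and the others are for $k\ge k_\sigma$. Until Step 4, $X$ is continuous.

*Step 1: calibration.* We have $\|y_j-X_{t_j}-\gamma_{t_j}z_j\|_\infty\prec\varepsilon$. By (6.1), the averages over $j$ of $\bar y_j-X_{t_j}$ and of $U_j-\gamma_{t_j}^2$ are $\prec\varepsilon$. For the second average, treat even and odd $j$ separately.

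By Lemma 2, uniformly in $x$, the average of $T_x(y_j)-\bar y_j$ is

$$\bar\gamma\,\xi+O(\kappa|\xi|)+O_\prec(\varepsilon),$$

where $\bar\gamma\ge1/K$ is the average of the $\gamma_{t_j}$. Compare $\hat x$ with the grid point nearest $X_0$, and use $S(y_j)=\gamma_{t_j}/\gamma_0+O_\prec(\varepsilon)$. This gives

$$\hat x-X_0\prec\varepsilon,\qquad\hat a-\gamma_0\prec\varepsilon.\tag{6.6}$$

Lemma 2 then yields $\|\hat X-X\|_\infty\prec\varepsilon$ and $\|\hat\gamma-\gamma\|_\infty\prec\varepsilon$.

By (6.6) and a union bound, we may from now on replace $\hat x$, or $\hat a$, by a fixed grid point $x$, or $a$. We add to $\Omega_n$ the $\mathcal H_L$-measurable event $\mathcal A$ on which block 0 satisfies the hypotheses of Lemma 2 and $|x-X_0|\lesssim\varepsilon$, or $|a-\gamma_0|\lesssim\varepsilon$.

*Step 2: freezing the state.* Put $w_{jl}=W_{t_j+l/n}-W_{t_j}$. For a state $s=(\sigma,\gamma,\tilde\sigma,\tilde\gamma)$ in the localized range, define $y_j(s)$ by

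$$y_j(s)_l=\sigma w^1_{jl}+(\gamma+\tilde\gamma\cdot w_{jl})z_{jl},\qquad1\le l\le k.$$

Then $\|y_j-X_{t_j}-y_j(s_{t_j})\|_\infty\prec\varepsilon^2$. Set

$$e_j(s)=T_x(y_j(s)),\qquad e^\gamma_j(s)=aS(y_j(s))-\gamma$$

if $\mathcal A$ holds, $z_j$ is typical, and $\max_l|w_{jl}|\le\varepsilon\log n$. Otherwise set them to zero. By Lemma 2, both are $\lesssim\varepsilon$ in modulus.

Their Lipschitz constants in $s$ are also $\lesssim\varepsilon$. Indeed, (6.3) gives

$$e_j(s)=\gamma\,T_x(y_j(s)/\gamma),\qquad e_j^\gamma(s)=\gamma\{aS(y_j(s)/\gamma)-1\},$$

and $y_j(s)/\gamma$ depends on $s$ only through terms proportional to $w_{jl}$. Therefore, uniformly in $s$,

$$\hat X_j-X_{t_j}-e_j(s)\ \text{ and }\ \hat\gamma_j-\gamma_{t_j}-e_j^\gamma(s)\quad\text{are}\quad O_\prec(\varepsilon^2+\varepsilon|s-s_{t_j}|).\tag{6.7}$$

*Step 3: differencing.* Put $\Delta_j=W^1_{t_{j+1}}-W^1_{t_j}$ and $C_j=\sigma\Delta_j-e_j(s)$. Define

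$$\zeta_j(s)=\Big(\frac{(C_j+\sigma\Delta_{j+1}+e_{j+2}(s))^2-(C_j+e_{j+1}(s))^2}{L}-\sigma^2,\ \ \gamma^2\frac{\|z_{j+1}-z_j\|_2^2}{2k}-\gamma^2\Big).$$

For $j\ge1$, condition on $\mathcal H_{t_j}$. The pairs $(C_j,e_{j+2}(s))$ and $(C_j,e_{j+1}(s))$ have the same law, and $\Delta_{j+1}$ is centered and independent of the first pair. Also, $z_j$ and $z_{j+1}$ are independent with standardized coordinates. Hence

$$\mathbb E[\zeta_j(s)\mid\mathcal H_{t_j}]=0$$

exactly, whatever the law of $e_j(s)$.

The variable $\zeta_j(s)$ is $\mathcal H_{t_{j+3}}$-measurable. Its modulus and its Lipschitz constant in $s$ are bounded by a variable $\Xi_j$, independent of $\mathcal H_{t_j}$, with $\Xi_j\prec1$ and $\mathbb E\Xi_j^2\lesssim1$. By (6.7), the truncation of $Q_j$ is inactive and

$$(Q_j,U_j)=\theta_{t_j}+\zeta_j(s_{t_j})+O_\prec(\varepsilon).\tag{6.8}$$

Apply (6.1) to each residue class of $j$ modulo 3. The average of $\zeta_j(s_{t_j})$ over one window is $\prec\varepsilon^{1/2}$, and its average over all windows is $\prec\varepsilon$. The average of $\theta_{t_j}$ in a window differs from the time average of $\theta$ over that window by $O_\prec(\varepsilon+1/M)$. Windows, and the two end pieces, have length $O(\varepsilon)$. It follows that $\|\hat Z-Z\|_\infty\prec\varepsilon^{1/2}$ and $\widehat{IV}-IV\prec\varepsilon$.

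*Step 4: price jumps.* Add to $\Omega_n$ the event, of probability tending to one, that no jump occurs before time $n^{-1/3}$. Compare the data with the data from which the jumps have been removed.

All but boundedly many blocks are merely translated, and (6.3) applies to them. On the remaining blocks, $T_x$ and $S$ change by at most $K\lambda$. The averages in Step 1 thus change by $O_\prec(L)$, so (6.6) persists. The $L^2$ errors of $\hat X$ and $\hat\gamma$ remain $\prec\varepsilon$.

For fixed $x$, boundedly many pairs $(Q_j,U_j)$ change, each by $O_\prec(\Lambda_n)$. So boundedly many $\hat\theta_i$ change, each by $O_\prec(\Lambda_n\varepsilon)$. The bounds of Step 3 are unaffected.

*Step 5: selection.* Let $k_*$ be $k_\sigma$ or $k_\gamma$, according to the target. Since $\Lambda_n$ exceeds every power of $\log n$, outside an event of vanishing probability we have $\|\hat\vartheta^{(k)}-\vartheta\|\le\Lambda_n\varepsilon_k^\nu$ for all $k\ge k_*$.

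Then $k_*$ satisfies (3.1), so the selected $k$ is at most $k_*$. Using (3.1) with $k'=k_*$ bounds the selected error by $3\Lambda_n\varepsilon_{k_*}^\nu$. As $\varepsilon_{k_\bullet}\lesssim r_\bullet$, the theorem follows. *Q.E.D.*

### 6.2 Proof of Theorem 2

Continue $Z$ after $\tau$ with zero drift and diffusion coefficient $v_\tau$. Then $1/K\le|v|\le K$ on $[0,1]$, and $Z$, $v$ and $\omega=|v|^{-2}$ have bounded coefficients.

**Lemma 3.** *Almost surely, $f_Z$ exists, is continuous, has compact support, and has modulus of continuity $O(u^{1/2}\log^2(1/u))$.*

*Proof.* Let $\ell^x$ be the local time of $Z$. It is jointly continuous, because $Z$ spends no time at any single level (Revuz and Yor (1999, Theorem VI.1.7)). Thus $f_Z(x)=\int_0^1\omega\,d\ell^x$ is a continuous, compactly supported occupation density.

Tanaka's formula gives $\|f_Z(x)\|_{L^q}\le Kq$ for $q\ge2$. The time spent in $I=(x,y]$ therefore has $L^q$ norm at most $Kq(y-x)$. Put $\psi(z)=(z-x)^+-(z-y)^+\in[0,y-x]$. Tanaka's formula and integration by parts give

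$$\tfrac12\{f_Z(x)-f_Z(y)\}=[\omega\psi(Z)]_0^1-\int\psi(Z)\,d\omega-\int1_I(Z)\,d\langle\omega,Z\rangle-\int\omega1_I(Z)\,dZ.$$

By the Burkholder–Davis–Gundy inequality, the $L^q$ norm is at most $Kq^2(y-x)^{1/2}$ when $y-x\le1$. Apply Markov's inequality with $q=2m$ to neighboring dyadic points of level $m$ in a bounded interval. The Borel–Cantelli lemma and chaining complete the proof. *Q.E.D.*

We add to $\Omega_n$ the event, of probability tending to one, that $\|f_Z\|_\infty$ and the random constant in this modulus are at most $\log n$.

For the next lemma, let $1/n\le h\le n^{-1/5}$ and $\delta=\sqrt h$. Divide the indices $j\ge1$ with $(j+1)h\le1$ into consecutive groups of size $m=\lceil1/\delta\rceil$, the last possibly shorter. Let $j^\circ$ and $j^*$ be the first and last index in the group of $j$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal H_{jh}]$.

**Lemma 4.** *Suppose $\hat Z_j=Z_{jh}+e_j+O_\prec(\delta^{3/2})$, where $e_j\prec\delta$ is $\mathcal H_{(j+1)h}$-measurable. Suppose the law of $e_j$ given $\mathcal H_{jh}$ equals that of $e_{j^\circ}$ given $\mathcal H_{j^\circ h}$. Then*

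$$\sup_x\Big|\delta\sum_jH\Big(\frac{\hat Z_j-x}\delta\Big)-f_Z(x)\Big|\prec\delta^{1/2}.$$

*Proof.* Fix $x$. Put $\xi_t=(Z_{th}-x)/\delta$ and $\pi_j=(1+|\xi_j|)^{-1}$. The process $\xi$ moves by $O_\prec(1)$ in a unit of time, and $\|f_Z\|_\infty\le\log n$. Therefore, simultaneously for all $r\ge1$,

$$\#\{j:|\xi_j|\le r\}\prec r/\delta,\qquad\text{and hence}\qquad\sum_j\pi_j\prec1/\delta.\tag{6.9}$$

Let $\psi_j$ be $\mathcal H_{(j+1)h}$-measurable random functions with integral one. Assume they are uniformly bounded and Lipschitz, and are supported in $[-r_0,r_0]$ with $r_0\lesssim1$. Assume also that $\mathbb E_j\psi_j=\mathbb E_{j^\circ}\psi_{j^\circ}$. We claim that

$$\sum_j(\psi_j-H)(\xi_j)\prec\delta^{-1/2}.\tag{6.10}$$

By (6.1) and (6.9), we may replace $\psi_j-H$ by $p=\mathbb E_j\psi_j-H$, which depends only on the group. Let $P$ denote convolution with $N(0,|v_{j^\circ h}|^2)$. Since $\int p=0$, the function $p$ has a compactly supported primitive. Moving one derivative onto the Gaussian density gives, for $i\ge1$,

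$$|P^ip(z)|\lesssim(\sqrt i+|z|)^{-2},\qquad|(P^ip)'(z)|\lesssim(\sqrt i+|z|)^{-3}.$$

Thus $u_j=\sum_{i=0}^{j^*-j}P^ip$ satisfies $|u_j(z)|\lesssim1\wedge(m/z^2)$ and $|u_j'(z)|\lesssim(1+|z|)^{-1}$. Because $u_j=p+Pu_{j+1}$ for $j<j^*$, we have

$$\sum_{j=j^\circ}^{j^*}p(\xi_j)=u_{j^\circ}(\xi_{j^\circ})+\sum_{j=j^\circ}^{j^*-1}D_j,\qquad D_j=u_{j+1}(\xi_{j+1})-Pu_{j+1}(\xi_j).$$

Within a group, $\xi$ moves by $O_\prec(\sqrt m)$. By (6.9), for $r\ge\sqrt m$ the number of groups with $|\xi_{j^\circ}|\le r$ is $\prec r$. Summing over dyadic $r$, the terms $u_{j^\circ}(\xi_{j^\circ})$ contribute $O_\prec(\sqrt m)$ in total.

Next, let $\Gamma_j(t)=v_{j^\circ h}\cdot(W_{(j+t)h}-W_{jh})/\delta$. A group lasts a time of order $\delta$, so

$$\sup_{t\le1}|\xi_{j+t}-\xi_j-\Gamma_j(t)|\prec\delta^{1/2},\tag{6.11}$$

and the same bound holds for the conditional $L^4$ norm. The bound on $u_j'$ implies

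$$|u_{j+1}(\xi_j+y)-u_{j+1}(\xi_j+y')|\lesssim\pi_j(1+|y|+|y'|)\,|y-y'|.$$

Since $Pu_{j+1}(\xi_j)=\mathbb E_ju_{j+1}(\xi_j+\Gamma_j(1))$, we obtain

$$D_j^2+\mathbb E_jD_j^2\prec\pi_j^2,\qquad\mathbb E_jD_j\prec\delta^{1/2}\pi_j.$$

By (6.1) and (6.9), the sum of the $D_j$ over all groups is $\prec\delta^{-1/2}$. This proves (6.10).

Apply (6.10) to $\psi_j(z)=H(z+e_j/\delta)$ and to $\psi_j(z)=\int_0^1H(z+\Gamma_j(t))dt$, and subtract. In both cases, first replace by zero any shift that exceeds a suitable power of $\log n$. This preserves the condition on the conditional means and has an effect only with negligible probability.

By (6.9), the remainder in $\hat Z_j$ and the remainder in (6.11) change the sums by $O_\prec(\delta^{-1/2})$. Multiplying by $\delta$, and noting that the two end pieces contribute $O(\delta)$, we find

$$\delta\sum_jH\Big(\frac{\hat Z_j-x}\delta\Big)=\int H(y)f_Z(x+\delta y)\,dy+O_\prec(\delta^{1/2}).$$

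The sum and the integral are $Kn$-Lipschitz in $x$ and have bounded support, so a union bound over a grid makes this uniform in $x$. Lemma 3 completes the proof. *Q.E.D.*

**Proof of Theorem 2.** Fix the calibration constants as in Step 1 above. Price jumps and the two ends affect boundedly many terms of the kernel sum, each of size $O(\delta)$, and can be ignored.

For $\gamma$, take $h=L$ and $e_j=e_j^\gamma(s_{j^\circ h})$. By (6.7), Lemma 4 applies and gives $\|\hat f_\gamma-f_\gamma\|_\infty\prec\varepsilon^{1/2}$ for $k\ge k_\gamma$.

For $Z$, take $h=ML$, so that $\delta\asymp\varepsilon^{1/2}$. For window $i$, let $s^\circ$, $\theta^\circ$ and $\Sigma^\circ$ be the values at time $i^\circ h$ of $s$, of $\theta$, and of the diffusion matrix of $\theta$. With the average taken over the indices that define $\hat\theta_i$, set

$$e_i=\nabla g(\theta^\circ)\cdot\operatorname{avg}_j\{\Sigma^\circ(W_{t_j}-W_{ih})+\zeta_j(s^\circ)\}.$$

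Then $e_i\prec\delta$. It is a fixed function of $s^\circ$, of $\mathcal H_L$-measurable quantities, and of the Brownian increments and shocks in window $i$. Its conditional law is therefore as Lemma 4 requires.

Throughout the window, $|s_t-s^\circ|\prec\delta^{1/2}$. The differences $\zeta_j(s_{t_j})-\zeta_j(s^\circ)$ are conditionally centered, so (6.1) bounds their average by $O_\prec(M^{-1/2}\delta^{1/2})=O_\prec(\delta^{3/2})$. Also,

$$\theta_{t_j}-\theta_{ih}-\Sigma^\circ(W_{t_j}-W_{ih})\prec\delta^{3/2}.$$

By (6.8) and Taylor's formula, $\hat Z_i=Z_{ih}+e_i+O_\prec(\delta^{3/2})$. Lemma 4 gives $\|\hat f_Z-f_Z\|_\infty\prec\varepsilon^{1/4}$ for $k\ge k_\sigma$. Step 5 above finishes both cases. *Q.E.D.*

### 6.3 Proof of Theorem 3

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and $d_H$ dominates total variation. Let $AF$ be the law of $A(\chi_1)$.

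**Lemma 5.** *Under Assumption 4, with $0^0=0$, every increasing affine $A$ satisfies*

$$d_H^2(F,AF)\le K\Big(|A(0)|^2+|A'-1|^2+\sum_{c\in\mathcal S}|A(c)-c|^{\alpha(c)}\Big).$$

*Proof.* As $d_H^2\le2$, we may assume that $A$ is near the identity and fixes every atom. Then $d_H(F,AF)=\|\mathcal U_A\sqrt f-\sqrt f\|_2$, where $\mathcal U_A\phi=\sqrt{A'}\,\phi\circ A$ is unitary.

Use a smooth partition of unity to write $\sqrt f=\phi_*+\sum_c\phi_c$, with $\phi_c$ supported near $c$ and $\phi_*$ vanishing near $\mathcal S$. Since $(1+|x|)\phi_*'\in L^2$, we have $\|\mathcal U_A\phi_*-\phi_*\|_2\le K(|A(0)|+|A'-1|)$.

For $\phi_c$, factor $A$ into a dilation about $c$ and a translation by $d=A(c)-c$. The dilation moves $\phi_c$ by at most

$$|\log A'|\,\|(x-c)\phi_c'+\phi_c/2\|_2\le K|A'-1|.$$

The translation is trivial at an atom. Otherwise its squared effect is at most

$$K\int_{|x-c|\le3|d|}f+d^2\int_{|x-c|>|d|}(\phi_c')^2\le K|d|^{\alpha(c)}.\qquad\textit{Q.E.D.}$$

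Now let $B$ be a Brownian motion, and let $\ell$ be its local time at zero over $[0,1]$. Let $h=h_n\to0$ with $1/h$ an integer, and put $\mathcal B=\sigma(B_{jh}:j\le1/h)$.

**Lemma 6.** *Let $\mathcal D\supset\mathcal B$ be a $\sigma$-field given which the pieces of $B$ on the intervals $[jh,(j+1)h]$ are independent. Let $d_j$ be the total variation distance between the laws of piece $j$ given $\mathcal D$ and given $\mathcal B$. Suppose $\max_j\mathbb E[d_j\mid\mathcal B]$ is bounded by a deterministic null sequence. Then, for $\mathcal D$-measurable estimators $T$ and any $a_n\to0$, each of the following events has probability tending to zero:*

$$\{\|T-B\|_2\le a_nh^{1/2}\},\qquad\{|T-\ell|\le a_nh^{1/4}\},$$

$$\Big\{\Big|T-\int_0^1(1+B_t)^2dt\Big|\le a_nh,\ \|B\|_\infty\le\tfrac12\Big\}.$$

*Proof.* Given $\mathcal B$, the pieces are Brownian bridges. If $t$ is at distance at least $uh$ from the grid, then

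$$\mathbb P(|T_t-B_t|\le2a_n\sqrt h)\le Ka_n/\sqrt u+o(1).$$

So the expected Lebesgue measure of $\{t:|T_t-B_t|\le2a_n\sqrt h\}$ tends to zero. On the first event this measure is at least $3/4$, which proves the first claim.

Let $\mathcal Q(\xi;a)=\sup_y\mathbb P(y\le\xi\le y+a)$. For independent summands and $a\ge a'>0$, Rogozin (1961) gives

$$\mathcal Q\Big(\sum_j\xi_j;a\Big)\le K\frac a{a'}\Big(\sum_j\{1-\mathcal Q(\xi_j;a')\}\Big)^{-1/2}.$$

Let $\xi_j$ be a functional of piece $j$. Suppose that $N$ pieces, selected using $\mathcal B$, satisfy $\mathcal Q(\xi_j;a')\le1-2p_0$ given $\mathcal B$, for a constant $p_0>0$. By Markov's inequality, with probability tending to one at least half of them have $d_j\le p_0$. In that case, given $\mathcal D$,

$$\mathcal Q\Big(\sum_j\xi_j;a\Big)\le\frac{K(a\vee a')}{a'\sqrt N}.\tag{6.12}$$

For $\ell$, take $a'=\sqrt h$ and the pieces with both endpoints in $[-\sqrt h,\sqrt h]$. The local time at zero of a unit-time bridge from $u$ to $w$ exceeds $y\ge0$ with probability

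$$\exp\{-((|u|+|w|+y)^2-(w-u)^2)/2\}$$

(Pitman (1999)). For $|u|,|w|\le1$, the probabilities that it is at most 1 and that it exceeds 3 are both bounded below, which provides $p_0$. By Jacod (1998, Theorem 1.1), $\sqrt hN$ converges in probability to a positive multiple of $\ell$, and $\ell>0$ almost surely. Thus (6.12), with $a=2a_nh^{1/4}$, tends to zero in probability.

For the integral, take $a'=h^{3/2}$ and work on the $\mathcal B$-event $\max_j|B_{jh}|\le1/2$. After centering and division by $a'$, each piece contributes a Gaussian variable with variance bounded below, plus a term that is uniformly $o_p(1)$. Hence $N=1/h$, and (6.12), with $a=2a_nh$, tends to zero. *Q.E.D.*

**Proof of Theorem 3.** *Step 1: the models.* Let $c$ be a point of smallest order, choosing $c=0$ if possible. Put $q=-1/c$ if $c\ne0$, and $q=0$ otherwise. Let $\psi:\mathbb R\to(1/4,4)$ be smooth, with bounded positive derivative, and equal to the identity on $[1/2,3/2]$. For independent Brownian motions $B$ and $B'$, consider the following models.

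| Target | $V$ | $X$ | $\gamma$ |
|---|---|---|---|
| $\gamma,f_\gamma$ | $B$ | $B'-cV$ | $\psi(1+V)$ |
| $X$ | $B$ | $V$ | $\psi(1+qV)$ |
| $\sigma,IV,f_\sigma$ | $\int\psi(1+B)\,dB'$ | $V$ | $\psi(1+qV)$ |
| $\varphi,f_\varphi$ | $\int\psi(1+B)^{-1}dB'$ | $\int_0^Ve^{qu}du$ | $e^{qV}$ |

They satisfy the stated assumptions. Let $v_0=1/(2+2|q|)$ and $E=\{\|B\|_\infty\vee\|V\|_\infty\le v_0\}$, so that $\mathbb P(E)>0$. On $E$, the target path is $B$ or $1+B$, the target density at level 1 is $\ell$, and in the third model $IV=\int(1+B)^2$.

In the first model, reveal $B'$ and subtract it from the data. In every model, on $E$ and given the latent paths, the observations are then independent with laws $P_{V_{i/n}}$, where $P_v$ is an affine image of $F$. Extend $v\mapsto P_v$ to be constant on each side of $[-v_0,v_0]$. It suffices to treat data generated from this extended family, since they can be made to coincide with the actual data on $E$.

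Let $(\alpha,r)=(\alpha_\gamma,r_\gamma)$ in the first model and $(\alpha_\sigma,r_\sigma)$ in the others. Then

$$d_H^2(P_u,P_v)\le K|u-v|^\alpha.\tag{6.13}$$

Indeed, in the first model, and in the others when $c\ne0$, the image $X+c\gamma$ of $c$ does not depend on $V$. The term for $c$ in Lemma 5 therefore vanishes, and all remaining orders are at least $\alpha_\gamma$. In the remaining case, $c=0$ and $\alpha_\sigma$ is the smallest order.

Put $b_n=\sqrt{a_n}\vee(1/\log n)$. We shall use the following elementary fact. If data have law $P$ given a parameter, and $\bar P$ does not depend on that parameter, then the expected total variation distance between posterior and prior is at most $2\,\mathbb E\,d_H(P,\bar P)$.

*Step 2: the first two models.* Let $\mathcal D$ be generated by $\mathcal B$ and the data. The pieces of $B$ are independent given $\mathcal D$.

If $\alpha>0$, take $h\asymp b_nr^2$ and compare each piece with its linear interpolation. By (6.13) and $nr^{2+\alpha}=1$,

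$$\mathbb E[d_j\mid\mathcal B]\le K\{(nh+1)h^{\alpha/2}\}^{1/2}\to0.$$

If $\alpha=0$, take $h=1/n$, so that $d_j=0$. In both cases $a_nr=o(h^{1/2})$ and $a_nr^{1/2}=o(h^{1/4})$, and Lemma 6 gives the claims.

*Step 3: the last two models.* Take $h\asymp b_nr$, so that $h\ge r^2\ge1/n$. Let $\mathcal D$ be generated by $\mathcal B$, the values $V_{jh}$, and the data. Since $(B,V)$ is Markov, the pieces are independent given $\mathcal D$.

Fix one interval and condition on $B$ and on the value of $V$ at its left end. Let $P$ be the joint law of the value of $V$ at the right end and the observations in the interval. Let $\bar P$ be the same law with $B$ replaced by its linear interpolation $\bar B$, and let $d=\sup|B-\bar B|$ over the interval. Under either law, $V$ has independent Gaussian increments. The two variance rates are bounded above and below and differ by at most $Kd$. We claim that

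$$d_H^2(P,\bar P)\le Kd^2h/r^2.\tag{6.14}$$

If $\alpha=0$, reveal $V$ at all observation times. There are at most $nh+2$ increments, each contributing at most $Kd^2$, and (6.14) follows.

Let $\alpha>0$. Define $P^{(m)}$ by drawing $V$ according to $B$ on the grid of mesh $l_m=h2^{-m}$, and filling each cell with a bridge drawn according to $\bar B$. Then $d_H(\bar P,P^{(0)})\le Kd$. Coupling on the grid and using (6.13) shows that $d_H(P^{(m)},P)\to0$.

Condition on the grid values of level $m$. The cells are independent, and $P^{(m)}$ and $P^{(m+1)}$ differ only in the Gaussian law of each cell's midpoint value $x$. Consider a cell with increment $\Delta$ that contains $n_0$ observations, and let $p_x$ be their law given $x$. The two half-bridges are affine in $x$, with coefficients in $[0,1]$. So (6.13) gives

$$d_H^2(p_x,p_{x'})\le Kn_0|x-x'|^\alpha.$$

In particular the family is dominated, and we identify $p_x$ with its density.

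Interpolate the mean and variance of $x$ linearly between their two values, using a parameter in $[0,1]$. At any point of this path, let $\pi$ be the law of $x$. Its variance is of order $l_m$, and its score satisfies

$$|\mathsf s(x)|\le Kd\,(1+|\Delta|/\sqrt{l_m})(1+\tilde x^2),$$

where $\tilde x$ is $x$ standardized. Put $p=\int p_x\,\pi(dx)$. Because $\int\mathsf s\,d\pi=0$ and $\int(\sqrt{p_x}+\sqrt p)^2\pi(dx)\le4p$, the Cauchy–Schwarz inequality bounds the Fisher information in the observations by

$$\int\frac{\{\int\mathsf s(x)(p_x-p)\,\pi(dx)\}^2}{p}\le4\int\mathsf s(x)^2d_H^2(p_x,p)\,\pi(dx)\le Kd^2\Big(1+\frac{\Delta^2}{l_m}\Big)n_0l_m^{\alpha/2}.$$

The last step uses the convexity of $d_H^2$. The information is also at most $\int\mathsf s^2d\pi\le Kd^2(1+\Delta^2/l_m)$.

The Hellinger distance is bounded by the integral of the square root of the information along the path. Summing over cells and using $\mathbb E\Delta^2\le Kl_m$, we obtain

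$$d_H^2(P^{(m)},P^{(m+1)})\le Kd^2\min\{h/l_m,\ nh\,l_m^{\alpha/2}\}.$$

Use the first bound when $l_m\ge r^2$ and the second otherwise. The square roots form two geometric series, each with sum at most $Kd\sqrt h/r$. This proves (6.14).

Finally, $\mathbb E[d^2\mid\mathcal B]\le Kh$, so $\mathbb E[d_j\mid\mathcal B]\le Kh/r\to0$. Since $a_nr^\nu=o(h^\nu)$ for $\nu\in\{1/4,1/2,1\}$, Lemma 6 gives the remaining claims. *Q.E.D.*
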